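# Proxy Policies and the Price of Policy-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple transition model can support policy search if it is accurate where the policy goes. Gradient-Aware Model-based Policy Search (D'Oro et al. 2020) looks for such a model by importance weighting off-policy trajectories, at a cost that can be exponential in the horizon $H$. We determine when this cost can be avoided.

We consider an arbitrary Markov environment with continuous states, a known behavior policy, and a finite class $\mathcal P$ of models. Models and policies are piecewise constant, and some model has total variation error at most $\varepsilon$ under known relevance measures. We show that near-optimal weights are the importance weights of a *proxy policy*, which solves a concave program and need not be the target or the behavior policy. For every such class, no estimator improves on the resulting method by more than a factor $O(H)$ in $\varepsilon$ and $O(H^2\log|\mathcal P|)$ in the sample size.

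We also find the long-horizon trade-off for fixed positive dynamics, stationary policies of full support, and an unknown last transition. With $e^{\lambda H}$ trajectories, the minimax error is within absolute constants of $\min\{1,\varepsilon\kappa(\lambda)\}$, where $\kappa$ is the value of an explicit convex program.

## 1 Introduction

Model-Based Reinforcement Learning (MBRL) rarely has a model that is correct everywhere. Decision-aware methods accept this and spend the capacity of a simple model on the transitions that matter for control. In the batch setting this creates a difficulty. The model must be accurate under the target policy, while the data come from a behavior policy that may spend most of its time where every candidate model is wrong.

D'Oro et al. (2020) address this with Gradient-Aware Model-based Policy Search (GAMPS). They weight the log-likelihood of each transition by a cumulative score and by the importance weight of the trajectory leading to it. Their approximation error then involves only the relevant transitions, but their estimation error inherits the variance of the trajectory weights. Later methods use marginal occupancy ratios, which can be much smaller but must be learned (Hishinuma and Senda 2021; Voloshin, Jiang, and Yue 2021; Yang et al. 2022). This leaves a basic question. *If a model is accurate only where it matters, how many trajectories does it take to find it, and how should they be weighted?*

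In this paper, we answer the question for finite classes of piecewise-constant models, with accuracy measured in total variation under known relevance measures (Section 2). We introduce *proxy policies* and the *proxy information* between two models (Section 3), and build a learning algorithm on them (Section 4). Section 5 contains three results.

1. For every class, the proxy information determines which models can be told apart, up to a factor $O(H)$ in the misspecification and $O(H^2\log|\mathcal P|)$ in the sample size. The lower bound holds for all estimators.
2. For every nominal dynamics, one coverage coefficient governs the worst case over classes, up to polynomial factors in $H$ and $\log|\mathcal P|$. It interpolates between marginal and trajectory weights, and yields a guarantee for batch policy search.
3. For fixed positive dynamics, full-support stationary policies and an unknown last transition, we find the best approximation factor at every exponential sample size, up to absolute constants. With subexponentially many trajectories, it is the largest ratio of *behavior* occupancy to *target* occupancy. This is the reverse of the usual concentrability coefficient.

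We then review earlier work (Section 6) and give examples (Section 7). Complete proofs are in Appendix A.

## 2 Preliminaries

**States and models.** Let $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$ be disjoint finite sets of *cells*, and let $\mathcal A$ be a finite action set. A state at time $t$ is $(s,z)\in\mathcal S_t\times[0,1]$, that is, a cell and a position inside it. The initial position is uniform. The environment $p$ is an arbitrary Markov kernel on states.

A *model* $\bar p$ draws the next cell from $\bar p(\cdot|s,a)$ and the next position uniformly. Policies and returns depend only on cells and actions. The cells can be arbitrarily fine, since their number enters none of the finite-sample bounds.

The learner knows a finite class $\mathcal P$ of at least two models and a behavior policy with $\pi_b(a|s)>0$. It observes $N$ independent trajectories of $\pi_b$ in $p$, including positions. We write $D\le H$ for the number of time steps at which the models of $\mathcal P$ are not all equal.

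A *history* of time $t<H$ is $h=(s_0,a_0,\dots,s_t,a_t)$. A function of pairs $(s,a)$ is evaluated at $h$ through its last pair. For a possibly substochastic kernel $k$ and a function $w$ on histories, let

$$
\zeta^k(h)=\prod_{l\le t}\pi_b(a_l|s_l)\prod_{l<t}k(s_{l+1}|s_l,a_l),
\qquad
\delta^{w,k}(s,a)=\sum_{h\text{ ending in }(s,a)}\zeta^k(h)\,w(h).
$$

Let $\rho_\pi(h)=\prod_{l\le t}\pi(a_l|s_l)/\pi_b(a_l|s_l)$. Then $\delta^{\pi,\bar p}:=\delta^{\rho_\pi,\bar p}$ is the occupancy of $\pi$ in $\bar p$. Its restriction $\delta^{\pi,\bar p}_t$ to time $t$ has mass one. The expected return is $J^{\pi,p}$.

**Accuracy.** The local error of a model is

$$
e_{\bar p}(s,a)=\int_0^1\mathrm{TV}\big(p(\cdot|s,z,a),\,\bar p(\cdot|s,a)\big)\,\mathrm dz ,
$$

where total variation is taken over the full next state. Fix a known finite set $\mathcal E$ of nonnegative *relevance measures* on pairs, and put $\|e\|_{\mathcal E}=\max_{\eta\in\mathcal E}\langle\eta,e\rangle$. For $\varepsilon>0$, a model is **$\varepsilon$-accurate** if $\|e_{\bar p}\|_{\mathcal E}\le\varepsilon$.

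The main example is $\mathcal E_\pi=\{\delta^{\pi,\bar p}:\bar p\in\mathcal P\}$, which asks for accuracy wherever some candidate expects $\pi$ to go. If the models differ only in their last transition, $\mathcal E_\pi$ has a single element. One may also use the gradient-aware measures of GAMPS, computed in the candidate models:

$$
\eta^{\pi,\bar p}(s,a)=\mathbb E^{\pi,\bar p}\Big[\mathbb 1\{(s_t,a_t)=(s,a)\}\sum_{l\le t}\|\nabla_\theta\log\pi(a_l|s_l)\|_q\Big],\qquad s\in\mathcal S_t .
$$

The *exposure* of a measure $\nu\ge0$ is

$$
K(\nu)=\inf\{K\ge 0:\nu\le K\eta\text{ for some }\eta\in\operatorname{conv}\mathcal E\}
=\sup\{\langle\nu,u\rangle:u\ge0,\ \|u\|_{\mathcal E}\le1\}.
\tag{1}
$$

The equality is linear programming duality, and the value may be infinite. For $\mathcal E=\{\eta\}$, the exposure is $\max\nu/\eta$.

## 3 Proxy Policies

After one model error, the environment may be in a state where the model says nothing useful, and the learner cannot see that this has happened. The environment can then steer toward whichever histories receive the largest weight. We therefore use weights whose mean no transition can increase.

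**Definition 3.1.** A *proxy* is a function $w\ge0$ on histories such that, for every history $h$ of time less than $H-1$ and every next cell $s'$,

$$
\sum_{a'}\pi_b(a'|s')\,w(h,s',a')\le w(h).
\tag{2}
$$

Up to scale, a proxy is the importance weight of a history-dependent policy that is allowed to stop. That policy plays $a'$ with probability $\pi_b(a'|s')w(h,s',a')/w(h)$. Constants are proxies, and so is $\rho_\pi$. Marginal occupancy ratios generally are not. Proxies are closed under nonnegative combinations, under $w\mapsto\min\{w,1\}$, and under multiplication by a nonnegative factor that never increases along a trajectory.

The exposure of a proxy controls the bias due to misspecification.

**Lemma 3.2.** *Let $w$ be a proxy, and let $Y=y(h_T,s_{T+1})$ with $|y(h,s')|\le w(h)$. Under $\pi_b$, for every environment $p$ and model $\bar p$,*

$$
|\mathbb E_pY-\mathbb E_{\bar p}Y|\le2\langle\delta^{w,\bar p},e_{\bar p}\rangle .
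$$

*If $\bar p$ is $\varepsilon$-accurate, this is at most $2\varepsilon K(\delta^{w,\bar p})$.*

We next weigh this bias against the evidence that a proxy collects. Fix two models $p_1,p_2$. At each pair $(s,a)$, define the following vectors over next cells:

$$
\Delta=p_1-p_2,\qquad m=p_1+p_2,\qquad k=\min\{p_1,p_2\}.
$$

The evidence available from a statistic of range $c$ is

$$
\Gamma_{s,a}(c)=\max\big\{\langle\Delta,f\rangle-\langle m,f^2\rangle:\ \max f-\min f\le c\big\}.
\tag{3}
$$

Completing the square shows that a maximizer is $\Delta/(2m)$ clipped to an interval of length $c$, with $0/0=0$. This is a clipped increasing function of the likelihood ratio, as in Huber (1965). The function $\Gamma_{s,a}$ is concave, continuous and nondecreasing, satisfies $0\le\Gamma_{s,a}(c)\le c$, and is constant for $c\ge1$.

**Definition 3.3.** The *proxy information* between $p_1$ and $p_2$ is

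$$
I_\varepsilon(p_1,p_2)=\max_{w\text{ proxy}}\Big\{\underbrace{\sum_h\zeta^k(h)\,\Gamma_h(w(h))}_{\text{evidence}}-\underbrace{\varepsilon K(\delta^{w,k})}_{\text{bias}}\Big\}.
\tag{4}
$$

This is a concave program that does not involve the data. Capping $w$ at one never lowers the objective, so by compactness and upper semicontinuity there is a maximizer with $w\le1$.

## 4 Proxy-Weighted Model Learning

The algorithm compares the models in pairs, keeps those that are never beaten, and uses them to evaluate or choose a policy.

### 4.1 Comparing Two Models

Let $w\le1$ attain $I_{16D\varepsilon}(p_1,p_2)$. Let $T$ be the time that contributes most to the evidence in (4), and let $f_h$ attain $\Gamma_h(w(h))$. The test statistic is

$$
Y=\Theta(h_T)\,f_{h_T}(s_{T+1}),\qquad
\Theta(h)=\frac{\zeta^k(h)}{\zeta^{p_1}(h)+\zeta^{p_2}(h)}.
\tag{5}
$$

Thus the proxy sets the clipping level of each transition. The factor $\Theta$ accounts for the two models disagreeing about how that transition is reached. We say that $p_1$ *beats* $p_2$ if the sample mean of $Y$ exceeds $(\mathbb E_{p_1}Y+\mathbb E_{p_2}Y)/2$. Otherwise $p_2$ beats $p_1$.

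### 4.2 Learning the Transition Model

> **Algorithm 1: Proxy-Weighted Model Learning**
>
> **Input:** trajectories, $\pi_b$, $\mathcal P$, $\mathcal E$, accuracy $\varepsilon$, failure probability $\beta$.
>
> 1. Set $L=\log(|\mathcal P|/\beta)$.
> 2. Run test (5) on every pair with $I_{16D\varepsilon}(p_1,p_2)\ge100DL/N$.
> 3. Return the set $\mathcal U$ of unbeaten models and any $\widehat p\in\mathcal U$. If every model is beaten, set $\mathcal U=\mathcal P$.

If $\varepsilon$ is unknown, run the tests on a finite grid of values and divide $\beta$ among them. Return a model that is unbeaten at every level from some level upward, with that level as small as possible. The guarantees for $\widehat p$ then hold at the smallest grid value for which an accurate model exists.

### 4.3 Estimating the Gradient and Choosing a Policy

We estimate the policy gradient by $\nabla_\theta J^{\pi,\widehat p}$, computed inside the model. Reweighting real trajectories to $\pi$ at this stage would bring back the trajectory weights.

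To choose from a finite class $\Pi$, run Algorithm 1 for each $\pi\in\Pi$, with relevance $\mathcal E_\pi$ and failure probability $\beta/|\Pi|$. With $\mathcal U_\pi$ the resulting sets, return

$$
\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min_{\bar p\in\mathcal U_\pi}J^{\pi,\bar p}.
\tag{6}
$$

## 5 Theoretical Analysis

### 5.1 A Characterization for Every Model Class

**Theorem 5.1.** *In the setting of Section 2, fix any $\mathcal P$, $\mathcal E$, $\pi_b$, $\varepsilon$ and $N$.*

*(a) If $p^*\in\mathcal P$ is $\varepsilon$-accurate, then with probability at least $1-\beta$ we have $p^*\in\mathcal U$ and*

$$
I_{16D\varepsilon}(p^*,\bar p)\le\frac{100\,DL}{N}\qquad\text{for every }\bar p\in\mathcal U .
$$

*(b) Suppose that two models satisfy*

$$
I_\varepsilon(p_1,p_2)\le\frac1{100\,HN}.
$$

*For every procedure that outputs an index in $\{1,2\}$, there are an index $i$ and a Markov environment in which $p_i$ is $\varepsilon$-accurate and the procedure outputs the other index with probability at least $1/3$.*

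*Proof Sketch.* Part (a) follows from Lemma 3.2 and Bernstein's inequality.

For (b), the dual of (4) assigns a small error rate to each pair. Trajectories that suffer an error form a budget of probability mass, which the environment spends later to cancel the difference between $p_1$ and $p_2$. The obstacle is that the best use of this budget depends on the whole past, which a Markov environment does not know when an error occurs.

We show that the optimal spending rule is monotone in the budget. The most recent errors can therefore spend the bottom layer of the budget, and older errors the layers above it. Each layer needs only the part of the trajectory that follows its own error. That part can be stored in the position $z$ without the learner noticing. ∎

The theorem bounds the minimax error for any quantity computed from the model. We state this for the policy gradient. Let $R(\tau)$ be the return, let $C$ bound $\|R(\tau)\sum_t\nabla_\theta\log\pi(a_t|s_t)\|_q$, and define

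$$
\Omega(\varepsilon,\iota)=\max\big\{\|\nabla_\theta J^{\pi,p_1}-\nabla_\theta J^{\pi,p_2}\|_q:\ p_1,p_2\in\mathcal P,\ I_\varepsilon(p_1,p_2)\le\iota\big\}.
$$

**Corollary 5.2.** *Let $\mathcal E\supseteq\mathcal E_\pi$, and consider the environments for which $\mathcal P$ contains an $\varepsilon$-accurate model. In each of them, with probability at least $1-\beta$,*

$$
\|\nabla_\theta J^{\pi,\widehat p}-\nabla_\theta J^{\pi,p}\|_q\le\Omega\big(16D\varepsilon,\ 100DL/N\big)+2C\varepsilon .
$$

*Every estimator of $\nabla_\theta J^{\pi,p}$ has, in one of them, error at least $\frac12\Omega\big(\varepsilon,1/(100HN)\big)-2C\varepsilon$ with probability at least $1/3$.*

### 5.2 A Coverage Coefficient

We now remove the dependence on the competing models.

**Definition 5.3.** Let $\nu\ge0$ be a measure on the pairs of one time $T$. Its *proxy risk* in the model $\bar p$ is

$$
\mathcal R_{\bar p}(\nu;\varepsilon,N)=\inf_{w,v}\Big\{\underbrace{\|(\nu-\delta^{v,\bar p})_+\|_1}_{\text{uncovered mass}}+\underbrace{\varepsilon K(\delta^{w,\bar p})}_{\text{approximation error}}+\underbrace{\|v\|/\sqrt N}_{\text{estimation error}}\Big\}.
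$$

Here $w$ is a proxy, $v$ is a function on histories of time $T$ with $0\le v\le w$, and $\|v\|^2=\sum_h\zeta^{\bar p}(h)v(h)^2$.

**Theorem 5.4.** *(a) On the event of Theorem 5.1(a), for every such $\nu$ and every $\bar p\in\mathcal U$,*

$$
\langle\nu,\mathrm{TV}(\bar p,p^*)\rangle\le\mathcal R_{p^*}\Big(\nu;\ 16D\varepsilon,\ \frac N{800D^2L}\Big).
$$

*(b) Let $\mathcal S_H=\{0,1\}$, let $\bar p$ be any model, and let $\nu$ be a signed measure on the pairs of time $H-1$. Write $\Phi_\nu(p')=\sum_{s,a}\nu(s,a)p'(1|s,a)$. There are two models, both equal to $\bar p$ before the last step, with the following property. For every estimator $\widehat\Phi$, there is an environment in which one of the two, $p^*$, is $\varepsilon$-accurate and, with probability at least $1/3$,*

$$
|\widehat\Phi-\Phi_\nu(p^*)|\ge\tfrac12\,\mathcal R_{\bar p}\big(|\nu|;\ \varepsilon,\ 50HN\big).
$$

If the return is $s_H$, then $\Phi_\nu$ is the expected return for $\nu=\delta^{\pi,\bar p}_{H-1}$. It is a coordinate of the policy gradient for $\nu=\partial_{\theta_j}\delta^{\pi,\bar p}_{H-1}$. Summing (a) over the time slices of a gradient-aware measure in $\mathcal E$, and adding $\varepsilon$, bounds the total variation version of the GAMPS model loss under that measure.

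As in GAMPS, different policies may rely on different models.

**Corollary 5.5.** *Let returns lie in $[0,1]$ and let $\Pi$ be finite. Suppose that each $\pi\in\Pi$ has a model $p^*_\pi\in\mathcal P$ that is $\varepsilon$-accurate for $\mathcal E_\pi$. Put $L=\log(|\Pi||\mathcal P|/\beta)$. With probability at least $1-\beta$, the policy (6) satisfies, for all $\pi\in\Pi$,*

$$
J^{\pi,p}-J^{\widehat\pi,p}\le2\varepsilon+\sum_{T<H}\mathcal R_{p^*_\pi}\Big(\delta_T^{\pi,p^*_\pi};\ 16D\varepsilon,\ \frac N{800D^2L}\Big),
$$

*where the risk is computed with $\mathcal E_\pi$.*

### 5.3 Long Horizons

Fix a finite set $\mathcal S$ containing $s_0$, a kernel $p_0(s'|s,a)>0$ on it, and stationary policies $\pi,\pi_b$ of full support. Let $\mathcal S_1,\dots,\mathcal S_{H-1}$ be copies of $\mathcal S$, and let $\mathcal S_H=\{0,1\}$. Consider the classes with $\log|\mathcal P|\le H$ whose models follow $p_0$ until the last step. All these models give $\pi$ the same occupancy $\delta^\pi$, and we take $\mathcal E=\{\delta^\pi\}$.

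Let $\mathrm{Err}_H(N)$ be the minimax error. It is the infimum of those $x$ for which, for every such class, some estimator achieves $\langle\delta^\pi_{H-1},\mathrm{TV}(\widehat p,p^*)\rangle\le x$ with probability at least $3/4$ whenever $p^*\in\mathcal P$ is $\varepsilon$-accurate.

For a stationary policy $\sigma$, let $d^\sigma$ be its stationary state-action distribution under $p_0$. Define

$$
\kappa(\lambda)=\min_\sigma\Big\{\max_{s,a}\frac{d^\sigma(s,a)}{d^\pi(s,a)}\ :\ \sum_{s,a}d^\sigma(s,a)\log\frac{\sigma(a|s)}{\pi_b(a|s)}\le\lambda\Big\}.
\tag{7}
$$

We call the sum in (7) the *KL rate* of $\sigma$.

**Theorem 5.6.** *Fix $\varepsilon,\lambda>0$, and let $H\to\infty$ with $H^{-1}\log N_H\to\lambda$. Then*

$$
\mathcal R_{p_0}(\delta^\pi_{H-1};\varepsilon,N_H)\to\min\{1,\varepsilon\kappa(\lambda)\},
$$

*and*

$$
\tfrac12\min\{1,\varepsilon\kappa(\lambda)\}\le\liminf\mathrm{Err}_H(N_H)\le\limsup\mathrm{Err}_H(N_H)\le16\min\{1,\varepsilon\kappa(\lambda)\}.
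$$

The function $\kappa$ is continuous, convex and nonincreasing. It starts at $\kappa(0)=\max d^{\pi_b}/d^\pi$, and it reaches $1$ exactly at the KL rate of $\pi$. Letting $\lambda\downarrow0$ shows that subexponentially many trajectories leave an asymptotic error of at least $\frac12\min\{1,\varepsilon\kappa(0)\}$. In this regime, every method suffers from model errors on pairs that the behavior policy visits often, however rarely the target policy visits them.

## 6 Related Works

**Decision-aware MBRL.** Value-aware losses are due to Farahmand, Barreto, and Nikovski (2017). Policy-aware losses appear in D'Oro et al. (2020) and in Abachi, Ghavamzadeh, and Farahmand (2020). GAMPS is our starting point. Its analysis is discounted and measures KL error under the true dynamics, so its approximation term differs from ours. Voloshin, Jiang, and Yue (2021) avoid trajectory weights by assuming suitable classes of occupancy ratios and value functions. For fixed data, Dann, Mansour, and Mohri (2026) bound the value error by a coverage constant times the model error under the data distribution. We know of no earlier lower bound that matches an algorithm for every class under policy-weighted misspecification.

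**Off-policy learning.** Marginal weights avoid the exponential variance of trajectory weights (Liu et al. 2018), and can be learned when the ratio is realizable (van der Laan and Kallus 2026). Li and Jiang (2026) obtain data-dependent guarantees for learned weights under value realizability. We make neither assumption. Amortila, Cao, and Krishnamurthy (2024) use pairwise comparisons to avoid amplifying misspecification measured in sup norm. Theorem 5.6 gives the unavoidable amplification when it is measured on average.

Jia et al. (2024) characterize evaluation with realizable values by an aggregated concentrability coefficient. Hiding latent information in a large state space, as we do, follows their work and Foster et al. (2022). Truncated importance weights also define an intermediate policy (Espeholt et al. 2018), but there it is the policy being evaluated. Rule (6) is the usual pessimistic rule (Uehara and Sun 2022).

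**Robust testing.** Clipped likelihood ratios and least favorable pairs are due to Huber (1965), and Lemma A.1 is a version of his construction. Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983). The modulus $\Omega$ follows Donoho and Liu (1991). Goldenshluger, Juditsky, and Nemirovski (2015) derive near-optimal tests by convex duality. What we add is the identification of the dual variables with policies, and the construction of least favorable environments that are Markov.

## 7 Examples

In all examples, $\mathcal E=\{\delta^{\pi,\bar p}\}$, $\nu=\delta^{\pi,\bar p}_{H-1}$, and $\pi_b$ is uniform.

**Nearly correct models.** Let $\pi$ have full support. Take $v$ to be the marginal ratio $\delta^{\pi,\bar p}_{H-1}/\delta^{\pi_b,\bar p}_{H-1}$, and take $w\equiv\max v$. The exposure is finite, so the limit of the risk as $\varepsilon\to0$ is at most $\|v\|/\sqrt N$. This is the familiar bound for marginal weights.

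**Deterministic targets.** If $\pi$ is deterministic, finite exposure forces $w$ to vanish on reachable histories once an action departs from $\pi$. So $v$ is supported on an event of probability $|\mathcal A|^{-H}$, and its mean is at most $\|v\|\,|\mathcal A|^{-H/2}$. Hence

$$
\mathcal R\ge\min\Big\{1,\sqrt{|\mathcal A|^H/N}\Big\}
$$

for *every* dynamics and every $\varepsilon>0$. By Theorem 5.4(b), the exponential cost of trajectory weights is then unavoidable in the worst case over classes.

**An intermediate proxy.** Take one cell at each time before $H$, and two actions. Let $\pi$ play action 1 with probability $\theta$ at time 0 and with probability $1/4$ afterward. The weights $\rho_\pi$ have second moment at least $(5/4)^{H-1}$. Constant proxies give an objective of at least $\min\{1,\varepsilon/(2\theta)\}$. The proxy $w(h)=\frac32\,\pi(a_0)/\pi_b(a_0)$ follows $\pi$ once and $\pi_b$ afterward. It gives $\mathcal R\le3\varepsilon+3/\sqrt N$ for all $H$ and $\theta$.

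**Small marginal ratios do not suffice.** In Section 5.3, take one cell, two actions and $\pi(1)=\theta<1/2$. The marginal ratio in the model is below 2, yet $\kappa(0)=1/(2\theta)$. With $\varepsilon=2\theta$, however small, every method has asymptotic error at least $1/2$ from subexponentially many trajectories. Predicting a fair coin without looking at the data achieves the same error.

## 8 Discussion and Conclusions

We have characterized the cost of finding a model that is accurate only where it matters. A good proxy stays close enough to the behavior policy to be seen in the data, and close enough to the relevance measures to avoid model errors. Unweighted fitting and weighting toward the target are two particular proxies. Optimizing over all proxies matches every estimator, up to the factors in Theorem 5.1.

The results have four limitations.

- They are statistical. Program (4) has one variable per history, and we make no claim of computational efficiency.
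- The factor $D$ in $\varepsilon$ is constant when the models differ at a bounded number of steps, but can equal $H$.
- All candidates share the relevance set. If a model is accurate only under its own occupancy, Theorem 5.1(a) still holds, with the same proof, when each pair uses the measure $\min\{\delta^{\pi,p_1},\delta^{\pi,p_2}\}$. We do not prove a matching lower bound for that version when the occupancies differ.
- The hard environments have atoms and irregular dependence on position. Smoothness assumptions on $p$, or accuracy in KL divergence, could permit better bounds.

## A Proofs and Derivations

We use two standard facts.

- **Minimax theorem** (Sion 1958). Let $X$ be compact and convex, and let $Y$ be convex. If a real function is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, then $\max_x\inf_y=\inf_y\max_x$.
- **Strong duality** (Rockafellar 1970, Theorem 28.2). A convex program with an everywhere finite objective, affine constraints and a finite value has no duality gap.

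### A.1 Proofs of Section 3

**Proof of Lemma 3.2.** For $0\le t\le T+1$, let $E_t$ be the mean of $Y$ when the first $t$ transitions follow $\bar p$ and the others follow $p$. Then $E_0=\mathbb E_pY$ and $E_{T+1}=\mathbb E_{\bar p}Y$.

The processes defining $E_t$ and $E_{t+1}$ differ only in the transition out of time $t$. In both, $h_t$ has law $\zeta^{\bar p}$, and $z_t$ is uniform and independent of it. By (2), $w(h_l)$ is a supermartingale whatever the transitions are. So the conditional mean of $Y$, given $h_t$ and the next state, lies in $[-w(h_t),w(h_t)]$. Hence

$$
|E_t-E_{t+1}|\le2\sum_{h\text{ of time }t}\zeta^{\bar p}(h)\,w(h)\,e_{\bar p}(h).
$$

Sum over $t$. The last claim follows from (1). ∎

Two special cases will be useful. For returns in $[0,1]$, take $Y=\rho_\pi(R-\frac12)$ and $w=\rho_\pi/2$. For the gradient, take $w=C\rho_\pi$ and $Y=\rho_\pi\langle x,R\sum_t\nabla_\theta\log\pi(a_t|s_t)\rangle$, where $x$ has unit dual norm. These give

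$$
|J^{\pi,p}-J^{\pi,\bar p}|\le\langle\delta^{\pi,\bar p},e_{\bar p}\rangle,
\qquad
\|\nabla_\theta J^{\pi,p}-\nabla_\theta J^{\pi,\bar p}\|_q\le2C\langle\delta^{\pi,\bar p},e_{\bar p}\rangle .
\tag{8}
$$

### A.2 Proof of Theorem 5.1(a)

Consider a tested pair in which $p_i=p^*$. Let $I=I_{16D\varepsilon}(p_1,p_2)$ and $K=K(\delta^{w,k})$. Let $G$ be the contribution of time $T$ to the evidence. The total evidence is $I+16D\varepsilon K$, and at most $D$ times contribute to it. Therefore

$$
G\ge I/D+16\varepsilon K .
\tag{9}
$$

Put $A_h=\langle\Delta,f_h\rangle$ and $B_h=\langle m,f_h^2\rangle$. Since $f_h$ is optimal among its translates, $\langle m,f_h\rangle=0$. It follows that $|f_h|\le w(h)$ and $\langle p_1,f_h\rangle=-\langle p_2,f_h\rangle=A_h/2$. Since $f_h$ is optimal among its multiples by numbers in $[0,1]$, we have $A_h\ge2B_h$. Hence $B_h\le\Gamma_h(w(h))\le A_h$.

Summing over histories of time $T$, and using $\Theta\le1/2$ and $\zeta^{p_i}\Theta\le\zeta^k$, we get

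$$
\mathbb E_{p_1}Y-\mathbb E_{p_2}Y=\tfrac12\sum_h\zeta^k(h)A_h\ge\frac G2,
\qquad
\mathbb E_{p_i}Y^2\le\tfrac12\sum_h\zeta^k(h)B_h\le\frac G2 .
$$

Because $k\le p_1$ and $k\le p_2$, the factor $\Theta$ never increases along a trajectory. So $\Theta w$ is a proxy. It dominates both $|Y|$ and $Y^2$, and $\delta^{\Theta w,p_i}\le\delta^{w,k}$. By Lemma 3.2 and (9), replacing $p_i$ by $p$ changes the means of $Y$ and $Y^2$ by at most $2\varepsilon K\le G/8$.

Thus $\mathbb E_pY$ lies on the correct side of the threshold, at distance at least $G/8$. Moreover, $\mathbb E_pY^2\le5G/8$ and $|Y-\mathbb E_pY|\le1$. By Bernstein's inequality, $p^*$ is beaten with probability at most

$$
\exp\Big(-\frac{N(G/8)^2}{5G/4+G/12}\Big)\le e^{-NG/100}\le e^{-NI/(100D)}\le\frac\beta{|\mathcal P|}.
$$

By a union bound, with probability at least $1-\beta$, the model $p^*$ beats every model against which it is tested. On this event $p^*\in\mathcal U$, and no member of $\mathcal U$ was tested against $p^*$. ∎

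### A.3 Proof of Theorem 5.1(b)

Fix $p_1,p_2$, write $I=I_\varepsilon(p_1,p_2)$, and let $\xi>0$. By (1), $\varepsilon K(\delta^{w,k})$ is the supremum of $\langle\delta^{w,k},u\rangle$ over $u\ge0$ with $\|u\|_{\mathcal E}\le\varepsilon$. The minimax theorem, applied over proxies bounded by one, gives such a $u$ with

$$
\sum_h\zeta^k(h)\big[\Gamma_h(w(h))-u(h)w(h)\big]\le I+\xi .
\tag{10}
$$

Capping $w$ at one does not lower the left side, so (10) holds for every proxy.

At each pair, define

$$
\psi_{s,a}(j)=\max_{0\le c\le1}\{\Gamma_{s,a}(c)-cj\}.
$$

This function is finite, nonnegative, convex and nonincreasing. Since $\Gamma_{s,a}$ is concave, nondecreasing and constant beyond 1, the minimax theorem gives

$$
\inf_{j\ge0}\{\psi_{s,a}(j)+cj\}=\Gamma_{s,a}(c)\qquad\text{for all }c\ge0.
\tag{11}
$$

The first lemma shows that $\psi(j)$ bounds the difference left between the models after mass $j$ is spent on hiding it.

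**Lemma A.1.** *At each pair there are vectors $r_j$, $j\ge0$, with $r_0=\Delta$ and $\sum_{s'}r_j(s')^2/m(s')\le4\psi(j)$. For $j\le j'$, the vector $r_j-r_{j'}$ is a difference of two nonnegative vectors of equal mass, and this mass is at most $j'-j$.*

*Proof.* Let $g=\mathrm{TV}(p_1,p_2)$ at this pair. Choose the least $c^+,c^-\in[0,1]$ for which $(\Delta-c^+m)_+$ and $(-\Delta-c^-m)_+$ both have mass $\min\{j,g\}$. Set

$$
r_j=\Delta-(\Delta-c^+m)_++(-\Delta-c^-m)_+ .
$$

Both positive parts grow coordinatewise with $j$, which proves the claim on increments.

If $j\ge g$, then $r_j=0$. Otherwise, put $f=r_j/(2m)$ and $c=(c^++c^-)/2$. The range of $f$ is at most $c$, and $\langle\Delta-r_j,f\rangle=cj$. Hence

$$
\Gamma(c)\ge cj+\langle r_j,f\rangle-\langle m,f^2\rangle=cj+\tfrac14\sum_{s'}\frac{r_j(s')^2}{m(s')}.
$$

The bound follows from the definition of $\psi$. ∎

We next divide a budget $B$ between the present transition and the future. Set $F_s\equiv0$ for $s\in\mathcal S_H$. Going backward in time, define for $B,y\ge0$

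$$
V_{s,a}(B)=\min\Big\{\psi_{s,a}(j)+\sum_{s'}k(s')F_{s'}(y_{s'}):\ j,y_{s'}\ge0,\ \ j+\sum_{s'}k(s')y_{s'}=B\Big\},
\tag{12}
$$

$$
F_s(y)=\sum_a\pi_b(a|s)\,V_{s,a}\big(y+u(s,a)\big).
$$

We take $y_{s'}=0$ when $k(s')=0$. By induction, these functions are convex and continuous.

**Lemma A.2.** *We have $F_{s_0}(0)\le I+\xi$. Moreover, (12) has minimizers $j(B)$ and $y_{s'}(B)$ that are nondecreasing in $B$.*

*Proof.* Unroll the recursion over the histories with $\zeta^k(h)>0$. Then $F_{s_0}(0)$ is the minimum of $\sum_h\zeta^k(h)\psi_h(j(h))$ over nonnegative variables $j(h)$ and $y(h,s')$ subject to

$$
j(h)+\sum_{s'}k(s')\,y(h,s')\le y^-(h)+u(h).
$$

Here $y^-(h,s',a')=y(h,s')$, and $y^-=0$ at time 0. Using inequalities does not change the value, because any slack can be added to $j(h)$.

Attach multipliers $\zeta^k(h)w(h)\ge0$ to the constraints, and set $w=0$ on all other histories. In the Lagrangian, the coefficient of $y(h,s')$ is

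$$
\zeta^k(h)\,k(s')\Big[w(h)-\sum_{a'}\pi_b(a'|s')\,w(h,s',a')\Big],
$$

where the sum is empty at the last step. So the dual function equals $-\infty$ unless $w$ is a proxy. For a proxy, (11) shows that it equals the left side of (10). Strong duality proves the first claim.

In the variables $j$ and $k(s')y_{s'}$, problem (12) minimizes a separable convex function over $\{x\ge0:\sum_ix_i=B\}$. Choose the minimizer of least Euclidean norm. Let $x,x'$ be these choices for budgets $B<B'$, and suppose that $x_i>x'_i$ for some $i$. Then $x_l<x'_l$ for some $l$.

Move a small amount from coordinate $i$ to coordinate $l$ in $x$, and the same amount from $l$ to $i$ in $x'$. Both new points are feasible. By convexity, the sum of the two objective values does not increase, so both are minimizers. But the sum of their squared norms strictly decreases, which is a contradiction. ∎

A *process from $s$* is a rule that draws each later cell from a distribution depending on the cells and actions since $s$. We identify it with the function $Q(\tau)$ that multiplies its transition probabilities along the path $\tau$. These functions form a convex set. They satisfy $\sum_\tau\pi_b(\tau)Q(\tau)=1$, where $\pi_b(\tau)$ is the product of the action probabilities. Processes from a pair $(s,a)$ are defined in the same way.

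Write $\mathcal D$ for the set of differences of two processes with a given starting point. It is convex and contains zero. Hence $b\mathcal D+b'\mathcal D=(b+b')\mathcal D$ for $b,b'\ge0$, and $b\mathcal D$ grows with $b$.

The next lemma is the main step. Its processes $q^i_{s,a}$ do not depend on the path before $(s,a)$.

**Lemma A.3.** *For $i=1,2$, there are processes $q^i_{s,a}$ from each pair and $Q^i_s$ from each cell such that*

$$
Q^i_s(a,s',\cdot)=\frac{p_i(s'|s,a)\,Q^i_{s'}(\cdot)+u(s,a)\,q^i_{s,a}(s',\cdot)}{1+u(s,a)}
\tag{13}
$$

*and*

$$
\sum_\tau\pi_b(\tau)\frac{\big(Q^1_{s_0}(\tau)-Q^2_{s_0}(\tau)\big)^2}{Q^1_{s_0}(\tau)+Q^2_{s_0}(\tau)}\le8H\,F_{s_0}(0).
$$

*Proof.* Write $\|X\|_Z^2=\sum_\tau\pi_b(\tau)X(\tau)^2/Z(\tau)$. By backward induction we also construct, for $s\in\mathcal S_t$ and $y\ge0$, signed functions $X_s(y)$ on paths with three properties:

1. $X_s(0)=Q^1_s-Q^2_s$.
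2. $X_s(y)-X_s(y')\in(y'-y)\mathcal D$ whenever $y\le y'$.
3. $\|X_s(y)\|^2_{Q^1_s+Q^2_s}\le8(H-t)F_s(y)$.

For $t=H$, take $Q^i_s=1$ and $X_s=0$.

Now fix a pair $(s,a)$ of time $t<H$, and abbreviate $u=u(s,a)$. Let $Q^+_{s'}$ be $Q^1_{s'}$ if $\Delta(s')\ge0$, and $Q^2_{s'}$ otherwise. Using the monotone minimizers of Lemma A.2, define

$$
W(B)(s',\cdot)=r_{j(B)}(s')\,Q^+_{s'}+k(s')\,X_{s'}\big(y_{s'}(B)\big).
\tag{14}
$$

At $B=0$ all the minimizers vanish. Checking the two signs of $\Delta(s')$ gives

$$
W(0)(s',\cdot)=p_1(s')Q^1_{s'}-p_2(s')Q^2_{s'} .
$$

Let $B\le B'$. By Lemma A.1, the first term of (14) contributes an element of $(j(B')-j(B))\mathcal D$ to $W(B)-W(B')$. A process from $s'$ can be viewed as a process from $(s,a)$ that moves to $s'$ surely. So, by property 2, the second term contributes an element of $k(s')\big(y_{s'}(B')-y_{s'}(B)\big)\mathcal D$ for each $s'$. All these coefficients are nonnegative by monotonicity, and they sum to $B'-B$. Therefore

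$$
W(B)-W(B')\in(B'-B)\mathcal D .
\tag{15}
$$

In particular, $W(0)-W(u)=u\,(q^2_{s,a}-q^1_{s,a})$ for some processes $q^1_{s,a}$ and $q^2_{s,a}$. Define $Q^i_s$ by (13), and set

$$
X_s(y)(a,\cdot)=\frac{W(y+u)}{1+u}.
$$

Property 1 holds because $(Q^1_s-Q^2_s)(a,\cdot)=W(u)/(1+u)$. Property 2 follows from (15), since one process for each action defines a process from $s$.

For property 3, let $Z(s',\cdot)=p_1(s')Q^1_{s'}+p_2(s')Q^2_{s'}$. Then

$$
Z(s',\cdot)\ge\tfrac12m(s')\,Q^+_{s'}
\qquad\text{and}\qquad
Z(s',\cdot)\ge k(s')\,(Q^1_{s'}+Q^2_{s'}).
$$

Apply the triangle inequality to (14). Bound the first term by Lemma A.1 and the second by the induction hypothesis, and then use Cauchy–Schwarz:

$$
\|W(B)\|_Z\le\sqrt{8\psi(j(B))}+\sqrt{8(H-t-1)\sum_{s'}k(s')F_{s'}(y_{s'}(B))}\le\sqrt{8(H-t)V_{s,a}(B)} .
$$

By (13), $(Q^1_s+Q^2_s)(a,\cdot)\ge Z/(1+u)$. So action $a$ contributes at most $\pi_b(a|s)\,\|W(y+u)\|_Z^2$ to the left side of property 3. Summing over $a$ completes the induction. Properties 1 and 3 at $s_0$ prove the lemma. ∎

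**Markov environments.** A *label* is a path of cells and actions that starts at a pair and ends at a later cell. Give each label a codebook of $M$ independent uniform points of $[0,1]$. Almost surely, all these points are distinct. A state $(s,z)$ is *marked* if $z$ lies in the codebook of a label ending at $s$. Environment $i$ is defined as follows.

- From an unmarked state, under action $a$, it follows the model $p_i$ with probability $1/(1+u(s,a))$. Otherwise it draws $s'$ from $q^i_{s,a}$, and draws the position uniformly from the codebook of $(s,a,s')$.
- From a marked state, it reads the label and continues the process $q^i$ of the label's first pair. It draws the next position uniformly from the codebook of the extended label.

For each choice of codebooks, this is a Markov kernel. Marked positions have Lebesgue measure zero, so $e_{p_i}\le u$ and $p_i$ is $\varepsilon$-accurate. By (13), the cells and actions of a trajectory have law $P_i=\pi_bQ^i_{s_0}$.

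**Indistinguishability.** By Lemmas A.2 and A.3,

$$
\sum_\tau\big(\sqrt{P_1}-\sqrt{P_2}\big)^2\le\sum_\tau\frac{(P_1-P_2)^2}{P_1+P_2}\le8H(I+\xi).
$$

Consequently,

$$
\mathrm{TV}(P_1^{\otimes N},P_2^{\otimes N})^2\le1-\Big(\sum_\tau\sqrt{P_1P_2}\Big)^{2N}\le8HN(I+\xi)\le0.08+8HN\xi .
$$

The paths, labels and codebook indices can be generated independently of the codebook entries. The same entry is used twice in the dataset with probability at most $HN^2/M$. When no entry is repeated, averaging over codebooks makes all observed positions independent and uniform, given the paths. Hence the two averaged data laws are within total variation

$$
\sqrt{0.08+8HN\xi}+2HN^2/M .
$$

For small $\xi$ and large $M$, this is below $1/3$. The two averaged error probabilities of any procedure then sum to at least $2/3$. So some index $i$ and some choice of codebooks give an error probability of at least $1/3$. ∎

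**Proof of Corollary 5.2.** The upper bound follows from Theorem 5.1(a) and (8). For the lower bound, take a pair attaining $\Omega(\varepsilon,1/(100HN))$. Turn the estimator into a test by choosing the nearer of the two model gradients. When the test errs, the estimate is at distance at least $\Omega/2$ from the gradient of the accurate model. Apply Theorem 5.1(b) and (8). ∎

### A.4 Proofs of Section 5.2

**Proof of Theorem 5.4(a).** Suppose that $I_{\varepsilon'}(p_1,p_2)\le\iota$, and let $g=\mathrm{TV}(p_1,p_2)$. Fix an admissible $(w,v)$, with $\|v\|$ computed in $p_1$, and put $A=\langle\delta^{v,p_1},g\rangle$.

For $h$ of time $T$, let $\varphi_h(s')=v(h)$. For earlier $h$, let

$$
\varphi_h(s')=\mathbb E_{p_1}[v(h_T)\,g(s_T,a_T)\mid h,s'].
$$

For later $h$, let $\varphi_h=0$. By (2), $0\le\varphi_h\le w(h)$. Split $p_1=(p_1-k)+k$ at each step before $T$, and use $\sum_{s'}(p_1-k)=g$ at time $T$. This gives

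$$
A=\sum_h\zeta^k(h)\,\langle p_1-k,\varphi_h\rangle .
$$

For $x>0$, the function $f_h=x\varphi_h\mathbb 1\{p_1>p_2\}$ has range at most $xw(h)$. It satisfies

$$
\langle\Delta,f_h\rangle=x\langle p_1-k,\varphi_h\rangle,
\qquad
\langle m,f_h^2\rangle\le2x^2\langle p_1,\varphi_h^2\rangle ,
$$

and it vanishes outside $D$ time steps. At each time, Jensen's inequality and $\zeta^k\le\zeta^{p_1}$ give $\sum_h\zeta^k(h)\langle p_1,\varphi_h^2\rangle\le\|v\|^2$. Using the proxy $xw$ in (4), we obtain

$$
\iota\ge xA-2Dx^2\|v\|^2-x\varepsilon'K(\delta^{w,p_1}).
$$

Optimizing over $x$ yields $A\le\varepsilon'K(\delta^{w,p_1})+\|v\|\sqrt{8D\iota}$. Since $0\le g\le1$, we also have $\langle\nu,g\rangle\le A+\|(\nu-\delta^{v,p_1})_+\|_1$. Now take $p_1=p^*$, $p_2=\bar p$, $\varepsilon'=16D\varepsilon$ and $\iota=100DL/N$, and minimize over $(w,v)$. ∎

**Proof of Theorem 5.4(b).** Let $N'=50HN$. The uncovered mass is the maximum of $\langle|\nu|-\delta^{v,\bar p},g\rangle$ over functions $g$ with values in $[0,1]$. The admissible $(w,v)$ of finite exposure form a convex cone. By the minimax theorem and homogeneity, there is such a $g$ with $\langle|\nu|,g\rangle=\mathcal R_{\bar p}(|\nu|;\varepsilon,N')$ and

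$$
\langle\delta^{v,\bar p},g\rangle\le\varepsilon K(\delta^{w,\bar p})+\|v\|/\sqrt{N'}\qquad\text{for all admissible }(w,v).
$$

Define the last transitions of the two models by

$$
p_{1,2}(1|s,a)=\tfrac12\big(1\pm g(s,a)\operatorname{sgn}\nu(s,a)\big),
$$

with $\operatorname{sgn}0=1$. Then $\Gamma(c)=\max_{0\le x\le c}(gx-x^2/2)$ at the last step, $\Gamma=0$ at earlier steps, and $\zeta^k=\zeta^{\bar p}$. Hence

$$
I_\varepsilon(p_1,p_2)=\sup_{w,v}\Big\{\langle\delta^{v,\bar p},g\rangle-\tfrac12\|v\|^2-\varepsilon K(\delta^{w,\bar p})\Big\}\le\frac1{2N'}=\frac1{100HN}.
$$

Moreover, $\Phi_\nu(p_1)-\Phi_\nu(p_2)=\langle|\nu|,g\rangle$. Apply Theorem 5.1(b) to the test that chooses the value nearer to $\widehat\Phi$. ∎

**Proof of Corollary 5.5.** Work on the event that Theorem 5.1(a) holds for all $\pi\in\Pi$. Let $\Sigma_\pi$ be the sum of risks in the statement. Apply (8) with a model in the role of the environment. Together with Theorem 5.4(a), it gives $|J^{\pi,\bar p}-J^{\pi,p^*_\pi}|\le\Sigma_\pi$ for all $\bar p\in\mathcal U_\pi$. Since $p^*_{\widehat\pi}\in\mathcal U_{\widehat\pi}$, two more uses of (8) give

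$$
J^{\widehat\pi,p}+\varepsilon\ge\min_{\bar p\in\mathcal U_{\widehat\pi}}J^{\widehat\pi,\bar p}\ge\min_{\bar p\in\mathcal U_\pi}J^{\pi,\bar p}\ge J^{\pi,p}-\varepsilon-\Sigma_\pi . \qquad ∎
$$

### A.5 Proof of Theorem 5.6

The distributions $d^\sigma$ form a compact polytope, on which the KL rate is convex and continuous. So $\kappa$ is finite, convex, nonincreasing and lower semicontinuous on $[0,\infty)$, and therefore continuous. Since $p_0>0$, every stationary policy mixes geometrically at a common rate $\gamma<1$. The entries of $\delta^\pi_t$ are bounded below uniformly in $t\ge1$. We drop $p_0$ from the notation.

**Upper limit.** Taking $w=0$ gives $\mathcal R\le1$. Now fix $0<\lambda'<\lambda''<\lambda$, and let $\sigma$ attain $\kappa(\lambda')\ge1$. Fix an integer $n$, and draw $U$ uniformly from $\{n+1,\dots,2n\}$. Consider the policy that follows $\sigma$ at times $U\le t<H-n$ and follows $\pi$ at all other times. Let $w$ be its importance weight, averaged over $U$.

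For $t\le n$, we have $\delta^w_t=\delta^\pi_t$. For $n<t<H-n$, the occupancy given $U$ is $\delta^\pi_t$ if $U>t$, and is $d^\sigma+O(\gamma^{t-U})$ otherwise. Also $\delta^\pi_t=d^\pi+O(\gamma^n)$. Averaging over $U$ gives

$$
\delta^w_t\le\big(\kappa(\lambda')+O(1/n)\big)\,\delta^\pi_t .
$$

This inequality persists for $t\ge H-n$, because both sides then evolve under $\pi$. Moreover, $\|\delta^w_{H-1}-\delta^\pi_{H-1}\|_1=O(\gamma^n)$.

At the last step, take $v=w\,\mathbb 1\{w\le e^{\lambda''H}\}$. Then $\|v\|^2\le e^{\lambda''H}=o(N_H)$. Under the proxy policy,

$$
\log w(h_{H-1})\le\sum_{t=2n}^{H-n-1}\log\frac{\sigma(a_t|s_t)}{\pi_b(a_t|s_t)}+O(n).
$$

By the law of large numbers for Markov chains, the right side is at most $\lambda'H+o(H)$ in probability. So the truncation removes mass $o(1)$, and $\limsup\mathcal R\le\varepsilon\kappa(\lambda')+O(1/n)$. Let $n\to\infty$ and $\lambda'\uparrow\lambda$.

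**Lower limit.** For each $H$, choose $(w,v)$ within $1/H$ of the infimum. Put $K_H=K(\delta^w)$ and $\mu_H=\sum_h\zeta(h)v(h)$. The objective is at most 2, so $\mu_H\le K_H\le2/\varepsilon$ and $\|v\|^2\le4N_H$.

Pass to a subsequence that attains the lower limit and on which $\mu_H\to\mu$ and $K_H\to K$. The limit of the objective is at least $(1-\mu)_++\varepsilon K$. It suffices to prove $K\ge\mu\kappa(\lambda)$, because

$$
(1-\mu)_++\mu\,\varepsilon\kappa(\lambda)\ge\min\{1,\varepsilon\kappa(\lambda)\}.
$$

We may assume $\mu>0$. Let $Q=\zeta v/\mu_H$, which is a law on histories of time $H-1$. By Jensen's inequality,

$$
\mathrm{KL}(Q\|\zeta)\le\log\big(\|v\|^2/\mu_H^2\big)\le\lambda H+o(H).
\tag{16}
$$

Assign the stopping probabilities of $w$ to arbitrary actions. This gives a history-dependent policy $\sigma_H$ with $w\le c\,\rho_{\sigma_H}$, where $c=\sum_a\pi_b(a|s_0)w(s_0,a)\le K_H$. Hence

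$$
\mathrm{KL}(Q\|\zeta\rho_{\sigma_H})\le\log(K_H/\mu_H)=O(1).
\tag{17}
$$

Let $\bar Q(s,a,s')$ be the $Q$-law of $(s_t,a_t,s_{t+1})$, averaged over $0\le t\le H-2$. Apply the chain rule to (16), keeping only the action terms, and to (17), keeping only the transition terms. Convexity of the KL divergence then gives

$$
\sum_s\bar Q(s)\,\mathrm{KL}\big(\bar Q(\cdot|s)\,\|\,\pi_b(\cdot|s)\big)\le\lambda+o(1),
$$

$$
\sum_{s,a}\bar Q(s,a)\,\mathrm{KL}\big(\bar Q(\cdot|s,a)\,\|\,p_0(\cdot|s,a)\big)=O(1/H).
$$

The marginals of $\bar Q$ on $s$ and on $s'$ differ by $O(1/H)$. So every limit point of $\bar Q(s,a)$ equals $d^\sigma$ for a stationary policy $\sigma$ of KL rate at most $\lambda$.

Finally, (2) gives $\mathbb E[v\mid h_t]\le w(h_t)$. Hence the $Q$-law of $(s_t,a_t)$ is at most $(K_H/\mu_H)\,\delta^\pi_t$. Averaging over $t$ and taking limits gives $d^\sigma\le(K/\mu)\,d^\pi$. Thus $K\ge\mu\kappa(\lambda)$, which proves the limit of $\mathcal R$.

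**Minimax error.** Apply Theorem 5.4 with $\nu=\delta^\pi_{H-1}$, $D=1$ and $\beta=1/4$, noting that $|\Phi_\nu(\widehat p)-\Phi_\nu(p^*)|\le\langle\nu,\mathrm{TV}(\widehat p,p^*)\rangle$. This gives

$$
\tfrac12\,\mathcal R(\nu;\varepsilon,50HN_H)\le\mathrm{Err}_H(N_H)\le\mathcal R\Big(\nu;16\varepsilon,\frac{N_H}{800(H+\log4)}\Big).
$$

Both modified sample sizes have exponential rate $\lambda$, so the limit just proved gives the stated bounds. ∎
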